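\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\btau}{\bm{\tau}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Non-existence of optimal boundary controls]{Non-existence of optimal
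boundary controls for stochastic 2D-Navier-Stokes equations on an open set of
deterministic targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chemetov and Cipriano proved that velocity tracking by injection and suction,
for the stochastic 2D-Navier-Stokes equations with Navier slip, has an optimal
control if the admissible set is compact, the probability variable included.
We show that compactness cannot be replaced by bounds on the amplitude and the
rate of the control, even for a generic deterministic target that is solenoidal
and tangent to the wall. In any smooth bounded domain, we take a fluid initially
at rest, a scalar control driving a potential flow, a rank-one linear noise
proportional to that flow, and an explicit time-dependent amplitude bound.
Outside neighbourhoods of two hyperplanes, which shrink with the duration of the
control, these targets split into two half-spaces. In one of them the zero
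control is optimal. In the other, no control adapted to the noise is optimal,
although the infimum is attained on another stochastic basis.
\end{abstract}

\maketitle

\section{Introduction}

This article asks how much compactness is needed to steer a randomly forced
viscous fluid optimally from the boundary. In a smooth bounded domain
$\OO\subset\mathbb{R}^2$ with boundary $\Gamma$, the velocity $\yy$ and the
pressure $\pi$ obey
\begin{equation}\label{NS}
\left\{
\begin{array}{ll}
d\yy=(\nu\Delta\yy-(\yy\cdot\nabla)\yy-\nabla\pi)\,dt+\mathbf{G}(\yy)\,dW_t,
\quad \dv\yy=0 & \text{in }\OO_T=(0,T)\times\OO,\\[1mm]
\yy\cdot\nn=a,\qquad [2D(\yy)\nn+\alpha\yy]\cdot\btau=b
& \text{on }\Gamma_T=(0,T)\times\Gamma,\\[1mm]
\yy(0)=\mathbf{0} & \text{in }\OO.
\end{array}\right.
\end{equation}
The constants $\nu$ and $\alpha$ are positive, $D(\yy)$ is the symmetric part of
$\nabla\yy$, and $\nn$, $\btau$ are the outer normal and the tangent. The system
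is posed on a \emph{basis}, by which we mean a filtered probability space
$(\Omega,\FF,(\FF_t),P)$ with the usual conditions and a real $(\FF_t)$-Wiener
process $W$. For a target $\yy_d$ and weights $\lambda_1,\lambda_2>0$, set
\begin{equation}\label{cost}
J=\E\int_{\OO_T}\frac12|\yy-\yy_d|^2\,d\mathbf{x}\,dt
+\E\int_{\Gamma_T}\Big(\frac{\lambda_1}{2}a^2+\frac{\lambda_2}{2}b^2\Big)\,d\gamma\,dt .
\end{equation}
Given a set $\mathcal{A}$ of predictable controls, the problem is
\[
(\mathcal{P})\qquad \text{minimize } J \text{ over } (a,b)\in\mathcal{A},
\text{ where } \yy \text{ solves \eqref{NS}.}
\]

Chemetov and Cipriano \cite[Theorem 4.1]{CC1} solved $(\mathcal{P})$ on any
basis and for any Lipschitz $\mathbf{G}$, under two conditions on $\mathcal{A}$.
It must satisfy an exponential integrability bound, and it must be compact in
$L_2(\Omega\times(0,T);\mathcal{H}_p(\Gamma))$, where the norm of
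$\mathcal{H}_p(\Gamma)$ is a sum of Sobolev norms of $a$, $b$, $\partial_ta$ and
$\partial_tb$. Compactness is assumed again in their work on optimality
conditions \cite{CC2}, and by Phuong, Nane and Ulusoy \cite{PNU} for Dirichlet
controls. It is a severe restriction. As noted in \cite{PNU}, bounds in space and
time give no compactness in $\omega$, so these theorems do not cover the set of
\emph{all} predictable controls that obey given physical bounds. They leave open
whether an optimal control exists in such a set, at least for a generic target.

We show that it need not. We use one scalar control, $(a,b)=\beta(t)(a_0,b_0)$,
where $(a_0,b_0)$ are the boundary data of a potential flow. The noise
coefficient is a linear operator of rank one, proportional to that flow. The
admissible set $\mathcal{A}_N$ consists of all adapted $\beta$ with
\begin{equation}\label{box}
|\beta(t)|\leqslant\rho_N(t),\qquad |\beta'(t)|\leqslant1 .
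\end{equation}
Here $\rho_N$ is an explicit Lipschitz function, supported in $[0,1/N!]$ and
independent of all the data. This set is closed, convex and bounded, and it
satisfies every hypothesis of \cite{CC1} except compactness.

Consider deterministic targets that are solenoidal and tangent to $\Gamma$.
Theorem \ref{main} gives a non-constant affine functional $\kappa(\yy_d)$ and a
non-zero linear functional $\mu(\yy_d)$ with the following properties for large
$N$, up to a margin of order $(N!)^{-1/2}(1+\|\yy_d\|)$. If $\kappa>0$, the zero
control is the only optimal one. If $\kappa<0$ and $\mu\neq0$, there is no
optimal control on any basis such that, up to null sets,
\begin{equation}\label{filt}
\FF_t\subset\mathcal{G}\vee\sigma(W_s:s\leqslant t)\quad\text{for all }t,
\text{ with a $\sigma$-field $\mathcal{G}$ independent of }W.
\end{equation}
This covers the filtration of $W$ and its enlargement by any independent source
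of randomness. Thus one fixed admissible set has no optimal control for an open
set of such targets, and no symmetry of the domain or of the data is involved.

The mechanism comes from injection and suction. Through the pressure, the normal
velocity changes the flow in the whole domain at once, so it acts directly on
the noise coefficient. To leading order the cost is
\[
J(0)+\frac{\kappa}{2}\,\E\int\beta^2\,dt+\mu\,\E\int\beta M\,dt,
\qquad M(t)=\int_0^t\beta\,dW .
\]
If $\kappa<0$, the first integral forces $\beta\approx\pm\rho_N$ between
consecutive zeros of $\rho_N$. The second selects the sign $-\sgn(\mu M)$. The
zeros accumulate at $t=0$, so an optimal control must nearly solve a discrete
Tanaka equation with no first step. The main difficulty is that errors in this
rule could restart it from a known sign. We choose the shape of $\rho_N$ so that
the probabilities of these errors are summable.

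Equations with no strong solution go back to Tanaka and to Tsirelson \cite{Ts}.
The discrete form used here is studied in \cite{Yor}, \cite{YY}. Control problems
in finite dimensions with no strong optimal control were given by Bene\v{s},
Karatzas and Rishel \cite{BKR} under partial observation, and by Wang and Zhang
\cite{WZ} with data built from such an equation. Cox and Robinson \cite{CR} found
an optimal feedback equation with no strong solution. Existence of optimal
controls on a basis that is allowed to vary is classical \cite{ENJ}. We know of
no earlier example in fluid control where non-existence persists on an open set
of deterministic targets.

Section \ref{sec2} defines the actuator, the noise and the admissible set.
Section \ref{sec3} contains the estimates for the state. The main theorem is
stated and proved in Section \ref{sec4}, and Section \ref{sec5} discusses its
scope.

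\section{General setting}\label{sec2}

We write $(\cdot,\cdot)$ for the inner product of $L_2(\OO)$ and $\|\cdot\|_q$
for the norm of $L_q(\OO)$. Let $H$ be the space of solenoidal fields in
$L_2(\OO)$ with zero normal trace, and let $\Pi$ be the orthogonal projection
onto $H$. We equip $V=H\cap H^1(\OO)$ with
\[
(\uu,\ww)_V=2(D\uu,D\ww)+\alpha\int_\Gamma\uu\cdot\ww\,d\gamma .
\]
By Korn's inequality, the norm of $V$ is equivalent to the $H^1$ norm. For
$\uu,\ww,\bphi\in V$ put
\[
\langle A\uu,\bphi\rangle=\nu(\uu,\bphi)_V,\qquad
\langle B(\uu,\ww),\bphi\rangle=((\uu\cdot\nabla)\ww,\bphi).
\]
The operator $A$ is positive and self-adjoint in $H$, and we set $S(t)=e^{-tA}$.
We recall that
\[
\langle B(\uu,\ww),\ww\rangle=0,\qquad
\|B(\uu,\ww)\|_{V'}\leqslant C\|\uu\|_4\|\ww\|_4,\qquad
\|\uu\|_4^2\leqslant C\|\uu\|_2\|\uu\|_V .
\]

\medskip\noindent\textit{The actuator and the noise.}
Fix any non-zero $a_0\in C^\infty(\Gamma)$ with $\int_\Gamma a_0\,d\gamma=0$. Let
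$h$ be harmonic in $\OO$ with $\partial h/\partial\nn=a_0$, and set
\begin{equation}\label{act}
\vv=\nabla h,\qquad b_0=[2D(\vv)\nn+\alpha\vv]\cdot\btau,\qquad
(a,b)=\beta(t)(a_0,b_0).
\end{equation}
Fix also any field $\ee$ such that
\begin{equation}\label{e}
\ee\in C_c^\infty(\OO),\qquad \dv\ee=0,\qquad \ee\cdot\nabla\curl\ee\not\equiv0 .
\end{equation}
The last condition excludes stationary Euler flows. For instance, if $0\in\OO$,
one can take $\ee=\nabla^\perp[\chi(x_1^2+2x_2^2)]$ with a non-zero
$\chi\in C_c^\infty(0,r)$ and $r$ small. The noise coefficient is
\begin{equation}\label{G}
\mathbf{G}(\yy)=\|\vv\|_2^{-2}\,(\yy,\vv)\,\ee .
\end{equation}
It is a bounded linear map from $L_2(\OO)$ to $H$. The Lipschitz condition of
\cite{CC1} is written on $H$, but it is applied there to states with
$\yy\cdot\nn\neq0$. It must therefore be read on $L_2(\OO)$, as is done
explicitly in \cite{PNU}.

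The simplest case is $\vv=(1,0)$. Then $a_0=n_1$, $b_0=\alpha\tau_1$, and the
intensity of the noise is the mean horizontal velocity. In an annulus centred at
the origin, $h=\log|\mathbf{x}|$ gives $b_0=0$, that is, pure injection and
suction.

\begin{remark}
The letter $C$ denotes constants that depend only on $\OO$, $\nu$, $\alpha$, $T$,
$a_0$ and $\ee$. Any further dependence is shown by a subscript. We write
$x\asymp y$ if $C^{-1}y\leqslant x\leqslant Cy$, and we set $\sgn 0=1$.
\end{remark}

The operator $L\uu=\Pi((\vv\cdot\nabla)\uu+(\uu\cdot\nabla)\vv)$ is bounded from
$V$ to $H$. On the space $\mathcal{X}=C([0,T];H)\cap L_2(0,T;V)$ we use
\[
[\uu]_t^2=\sup_{s\leqslant t}\|\uu(s)\|_2^2+\int_0^t\|\uu\|_V^2\,ds,
\qquad [\uu]=[\uu]_T .
\]
Then
\begin{equation}\label{bil}
\|B(\uu,\ww)\|_{L_2(0,t;V')}\leqslant C[\uu]_t[\ww]_t,\qquad
\|\beta L\uu\|_{L_1(0,t;H)}\leqslant C\|\beta\|_{L_2(0,t)}[\uu]_t .
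\end{equation}

\begin{lemma}\label{lin}
Let $\uu_1,\uu_2,\zz\in\mathcal{X}$ and $|\beta|\leqslant1$. If $\zz(0)=\mathbf{0}$ and
\[
\zz'+A\zz+B(\uu_1,\zz)+B(\zz,\uu_2)+\beta L\zz=\ff_1+\ff_2,
\]
then $[\zz]_t\leqslant Ce^{C[\uu_2]_t^2}
\big(\|\ff_1\|_{L_1(0,t;H)}+\|\ff_2\|_{L_2(0,t;V')}\big)$.
\end{lemma}

\begin{proof}
Testing with $\zz$ and using Young's inequality, we get
\[
\frac{d}{dt}\|\zz\|_2^2+\nu\|\zz\|_V^2\leqslant
C(1+\|\uu_2\|_V^2)\|\zz\|_2^2+2\|\ff_1\|_2\|\zz\|_2+C\|\ff_2\|_{V'}^2 .
\]
Gronwall's inequality gives the claim.
\end{proof}

\noindent\textit{The admissible set.}
For $k\geqslant2$ define
\[
t_k=\frac1{k!},\qquad I_k=[t_{k+1},t_k],\qquad q_k=2^{-k},\qquad
\ell_k=q_k^7t_k,\qquad d_k=q_k^4t_k ,
\]
and, for $t\in I_k$,
\begin{equation}\label{rho}
\rho(t)=\max\big\{\min\{\dist(t,\partial I_k),\ell_k\},\ d_k-|t-t_k+d_k|\big\}.
\end{equation}
Set $\rho(0)=0$. On $I_k$, the graph of $\rho$ is a long plateau of height
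$\ell_k$ followed by a short spike of height $d_k$. The plateau carries most of
$\int\rho$, and the spike carries most of $\int\rho^2$. The function $\rho$ is
$1$-Lipschitz, vanishes at every $t_k$, and is positive inside every $I_k$.

For $N\geqslant2$ with $t_N\leqslant T$, let $\rho_N=\rho$ on $[0,t_N]$ and
$\rho_N=0$ on $[t_N,T]$. Let $K_N$ be the set of $1$-Lipschitz functions on
$[0,T]$ with $|\beta|\leqslant\rho_N$. It is convex and compact in $C([0,T])$. We
denote by $\mathcal{A}_N$ the set of adapted processes with paths in $K_N$, and
we identify $\beta$ with the control \eqref{act}. Since
$\|(a,b)\|_{\mathcal{H}_p(\Gamma)}$ is comparable to $|\beta|+|\beta'|\leqslant2$,
the set $\mathcal{A}_N$ is closed, convex and bounded in the control space of
\cite{CC1}. It also satisfies the exponential condition \cite[(4.1)]{CC1}.

We abbreviate $\|\beta\|=\|\beta\|_{L_2(0,T)}$. Since $\rho(t)\leqslant t$, every
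$\beta\in K_N$ satisfies
\begin{equation}\label{small}
\|\beta\|_{L_2(0,s)}\leqslant s^{3/2},\qquad
\|\beta\|\leqslant\varepsilon:=t_N^{3/2}\leqslant1 .
\end{equation}

\begin{lemma}\label{shape}
Let $\theta_k=\int_{I_k}\rho\,dt$ and $\delta_k=(\int_{I_k}\rho^2\,dt)^{1/2}$.

\textup{(i)} We have $\theta_k\asymp q_k^7t_k^2$ and $\delta_k\asymp q_k^6t_k^{3/2}$. Moreover
\begin{equation}\label{scales}
\delta_{k+1}\asymp k^{-3/2}\delta_k,\qquad
\sum_{j>k}\delta_j^2\leqslant C\delta_{k+1}^2,\qquad
t_k^{1/2}\leqslant Cq_k^{14},
\end{equation}
and
\begin{equation}\label{rk}
\int_{I_k}\rho(t)\Big(\int_{t_{k+1}}^t\rho^2\,ds\Big)^{1/2}dt
\leqslant Cq_k^{14}t_k^{7/2}\leqslant Cq_k\theta_k\delta_k .
\end{equation}

\textup{(ii)} Let $k\geqslant N$, $\beta\in K_N$ and $c\in\{-1,1\}$. If
\[
\int_{I_k}(\rho^2-\beta^2)\,dt<\frac{\ell_k^3}{2}\qquad\text{and}\qquad
\int_{I_k}|c\rho-\beta|\,dt<\frac{\theta_k}{2},
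\]
then $\int_{I_k}|c\rho-\beta|^2\,dt\leqslant4\ell_k^3$.
\end{lemma}

\begin{proof}
(i) Since $|I_k|\geqslant\frac23t_k$, we have $\theta_k\asymp\ell_kt_k+d_k^2$ and
$\delta_k^2\asymp\ell_k^2t_k+d_k^3$. This gives the orders of $\theta_k$ and
$\delta_k$, and the first two relations in \eqref{scales}. The third holds
because $k!$ outgrows every exponential. In \eqref{rk}, the times
$t\leqslant t_k-2d_k$ contribute at most $\ell_k^2t_k^{3/2}$, and the remaining
times at most $2d_k^2\delta_k$. Both are of order $q_k^{14}t_k^{7/2}$.

(ii) On $I'=[t_{k+1}+\ell_k,t_k-\ell_k]$ we have $\rho\geqslant\ell_k$, and
$|I'|\geqslant2\ell_k$. Suppose that $\beta$ vanishes at a point of $I'$.
Integration over an adjacent subinterval of $I'$ of length $\ell_k$ gives
\[
\int_{I_k}(\rho^2-\beta^2)\,dt\geqslant\int_0^{\ell_k}(\ell_k^2-s^2)\,ds=\tfrac23\ell_k^3,
\]
contrary to the assumption. Hence $\beta$ has a constant sign on $I'$. If this
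sign were $-c$, we would have
$\int_{I_k}|c\rho-\beta|\geqslant\int_{I'}\rho\geqslant\theta_k/2$, because
$\int_{I_k\setminus I'}\rho=\ell_k^2\leqslant\int_{I'}\rho$. So the sign is $c$,
and $|c\rho-\beta|^2\leqslant\rho^2-\beta^2$ on $I'$. The set $I_k\setminus I'$
contributes at most $4\int_{I_k\setminus I'}\rho^2=\frac83\ell_k^3$.
\end{proof}

\section{State equation}\label{sec3}

Let $\beta\in\mathcal{A}_N$. The Stokes lifting of the control \eqref{act} is
$\beta\vv$. Following \cite[Definition 3.2]{CC1}, a solution of \eqref{NS} is an
adapted process $\yy=\uu+\beta\vv$, with $\uu\in\mathcal{X}$ almost surely, such
that $\yy(0)=\mathbf{0}$ and
\[
d(\yy,\bphi)=\Big[-\nu(\yy,\bphi)_V+\nu\int_\Gamma b\,\bphi\cdot\btau\,d\gamma
-((\yy\cdot\nabla)\yy,\bphi)\Big]dt+(\mathbf{G}(\yy),\bphi)\,dW
\]
for all $\bphi\in V$. The fields $\vv$ and $(\vv\cdot\nabla)\vv$ are gradients, so
they are orthogonal to $H$. Since $\Delta\vv=0$, we also have
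$(\vv,\bphi)_V=\int_\Gamma b_0\,\bphi\cdot\btau\,d\gamma$. Therefore \eqref{NS} is
equivalent to
\begin{equation}\label{state}
d\uu+\big(A\uu+B(\uu,\uu)+\beta L\uu\big)\,dt=\ee\,dM,\qquad \uu(0)=\mathbf{0},
\end{equation}
where
\begin{equation}\label{M}
M(t)=\int_0^t\beta\,dW=\beta(t)W(t)-\int_0^tW\beta'\,ds .
\end{equation}

\begin{lemma}\label{path}
The equation \eqref{state} has a unique solution. It is the image of $(\beta,W)$
under a continuous map from $K_N\times C([0,T])$ to $\mathcal{X}$ that does not
depend on the basis.
\end{lemma}

\begin{proof}
Uniform convergence in $K_N$ implies weak-$*$ convergence of the derivatives.
Hence the last expression in \eqref{M} is a continuous function of $(\beta,W)$
with values in $C([0,T])$. Note that $\ee\in D(A)$. The field $\zz=\uu-M\ee$
solves, path by path,
\begin{equation}\label{z}
\zz'+A\zz=-MA\ee-B(\uu,\uu)-\beta L\uu,\qquad \zz(0)=\mathbf{0}.
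\end{equation}
This is a deterministic 2D-Navier-Stokes system with lower order terms. The usual
Galerkin method \cite{Tem} gives a solution whose norm $[\zz]$ is bounded in
terms of $\sup|M|$. For two data $(\beta_i,M_i)$, the difference $\zz_1-\zz_2$
solves the equation of Lemma \ref{lin} with $\beta=\beta_1$ and right-hand side
\[
-(M_1-M_2)\big(A\ee+B(\uu_1,\ee)+B(\ee,\uu_2)+\beta_1L\ee\big)-(\beta_1-\beta_2)L\uu_2 .
\]
That lemma gives uniqueness and continuity. It also shows that $\uu(t)$ depends
only on the data up to time $t$, so $\uu$ is adapted.
\end{proof}

We write $\E_s$ for the conditional expectation given $\FF_s$.

\begin{lemma}\label{mom}
For $0\leqslant s\leqslant t\leqslant T$ and real $n\geqslant1$,
\begin{equation}\label{moments}
\big(\E_s[\uu]_t^{2n}\big)^{1/n}\leqslant
C[\uu]_s^2+Cn\big(\E_s\|\beta\|_{L_2(s,t)}^{2n}\big)^{1/n}.
\end{equation}
The same bound holds if $B$ and $L$ are omitted from \eqref{state}. Moreover, for
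$t\leqslant t_N$,
\begin{equation}\label{close}
\E[\uu-M\ee]_t^2\leqslant Ct^2\,\E\|\beta\|_{L_2(0,t)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula gives
\[
d\|\uu\|_2^2+\nu\|\uu\|_V^2\,dt\leqslant
C(\|\uu\|_2^2+\beta^2)\,dt+2\beta(\ee,\uu)\,dW .
\]
By Gronwall's inequality,
\[
[\uu]_t^2\leqslant C\Big([\uu]_s^2+\|\beta\|_{L_2(s,t)}^2
+\sup_{s\leqslant r\leqslant t}\Big|\int_s^r\beta(\ee,\uu)\,dW\Big|\Big).
\]
For continuous martingales, the constant in the Burkholder-Davis-Gundy inequality
in $L_n$ is at most $C\sqrt n$, see \cite{BY}. The conditional $L_n$ norm of the
last term is therefore at most
\[
C\sqrt n\,\big(\E_s[\uu]_t^{2n}\big)^{1/2n}\big(\E_s\|\beta\|_{L_2(s,t)}^{2n}\big)^{1/2n}.
\]
After localization by stopping times, Young's inequality yields \eqref{moments}.

By \eqref{z}, \eqref{bil} and Lemma \ref{lin},
\[
[\uu-M\ee]_t\leqslant C\Big(t\sup_{s\leqslant t}|M(s)|+[\uu]_t^2
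+\|\beta\|_{L_2(0,t)}[\uu]_t\Big).
\]
Doob's inequality and \eqref{moments} bound the mean square of the right-hand
side by $C(t^2\E\|\beta\|_{L_2(0,t)}^2+\E\|\beta\|_{L_2(0,t)}^4)$. With
\eqref{small}, this proves \eqref{close}.
\end{proof}

Stability estimates involve an exponential of the whole trajectory. The next
lemma separates this factor from quantities that are known at an early time.

\begin{lemma}\label{weight}
Let $\Lambda\geqslant1$ and $Z=(\varepsilon+[\uu])e^{\Lambda[\uu]^2}$. If $N$ is
large enough, depending on $\Lambda$, then for every $s\leqslant t_N$ and every
$\FF_s$-measurable $Y\geqslant0$,
\[
\E(ZY)\leqslant C\varepsilon\,\E Y+C_\Lambda s^{3/2}(\E Y^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{moments} and \eqref{small},
$\E_s[\uu]^{2n}\leqslant(C[\uu]_s^2)^n+(Cn\varepsilon^2)^n$. We sum the
exponential series and use $n^n\leqslant e^nn!$. For any fixed $\Lambda'>0$ and
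large $N$, this gives
\begin{equation}\label{exp}
\E_se^{\Lambda'[\uu]^2}\leqslant2e^{C\Lambda'[\uu]_s^2},
\qquad\text{and in particular}\qquad \E e^{\Lambda'[\uu]^2}\leqslant2 .
\end{equation}
By the Cauchy-Schwarz inequality,
\[
\E_sZ\leqslant C(\varepsilon+[\uu]_s)e^{C\Lambda[\uu]_s^2}
\leqslant C\varepsilon+C_\Lambda[\uu]_se^{C_\Lambda[\uu]_s^2}.
\]
By \eqref{exp}, \eqref{moments} and \eqref{small}, the $L_2(\Omega)$ norm of the
last term is at most $C_\Lambda(\E[\uu]_s^4)^{1/4}\leqslant C_\Lambda s^{3/2}$.
It remains to write $\E(ZY)=\E(Y\,\E_sZ)$.
\end{proof}

\section{Non-existence of a solution to the control problem}\label{sec4}

In this section the target $\yy_d\in L_2(0,T;H)$ is deterministic, and
$R=1+\|\yy_d\|_{L_2(\OO_T)}$. Since $\vv$ is orthogonal to $H$, the cost
\eqref{cost} becomes
\begin{equation}\label{J}
J(\beta)=\frac12\,\E\int_0^T\big(\|\uu-\yy_d\|_2^2+\lambda\beta^2\big)\,dt,
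\qquad
\lambda=\|\vv\|_2^2+\int_\Gamma(\lambda_1a_0^2+\lambda_2b_0^2)\,d\gamma .
\end{equation}
Put $\bg(t)=S(t)\ee$ and $\pp(t)=\int_t^TS(s-t)\yy_d(s)\,ds$, and define
\begin{equation}\label{kappa}
\kappa(\yy_d)=\lambda+\int_0^T\big(\|\bg\|_2^2+2\langle B(\bg,\bg),\pp\rangle\big)\,dt,
\qquad \mu(\yy_d)=(L\ee,\pp(0)).
\end{equation}
The field $\pp$ solves $-\pp'+A\pp=\yy_d$ with $\pp(T)=\mathbf{0}$. Testing with
$\pp'$ gives
\begin{equation}\label{p}
\sup_t\|\pp(t)\|_V+\|\pp'\|_{L_2(0,T;H)}\leqslant CR,
\qquad\text{hence}\qquad |(L\ee,\pp(t))-\mu|\leqslant CRt^{1/2}.
\end{equation}

\begin{lemma}\label{nondeg}
On $L_2(0,T;H)$, the functional $\kappa$ is continuous, affine and non-constant,
and $\mu$ is continuous, linear and non-zero.
\end{lemma}

\begin{proof}
Continuity follows from \eqref{p}. By \eqref{e},
$\curl((\ee\cdot\nabla)\ee)=\ee\cdot\nabla\curl\ee\not\equiv0$. So there is a
solenoidal $\bphi\in C_c^\infty(\OO)$ with $\langle B(\ee,\ee),\bphi\rangle>0$, and
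then $\langle B(\bg,\bg),\bphi\rangle>0$ on some interval $(0,t_*)$. Take a
non-zero $\chi\geqslant0$ in $C_c^\infty(0,t_*)$. The target
$\yy_d=-\chi'\bphi+\chi A\bphi$ has $\pp=\chi\bphi$, so
$\kappa(\yy_d)>\kappa(\mathbf{0})$.

Next, $\mu(\yy_d)=\int_0^T(S(t)L\ee,\yy_d)\,dt$, so it suffices to show that
$L\ee\neq\mathbf{0}$. Otherwise $\vv\cdot\nabla\curl\ee=\curl L\ee=0$, and
\[
0=\int_\OO h\,\vv\cdot\nabla(\curl\ee)^2\,d\mathbf{x}
=-\int_\OO|\vv|^2(\curl\ee)^2\,d\mathbf{x}.
\]
As $\vv$ is analytic and non-zero, this gives $\curl\ee=0$, which contradicts
\eqref{e}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\OO\subset\mathbb{R}^2$ be a smooth bounded domain and let
$\nu,\alpha,\lambda_1,\lambda_2,T>0$. Consider the problem $(\mathcal{P})$ with
zero initial velocity, the actuator \eqref{act}, the noise \eqref{e}--\eqref{G}
and $\mathcal{A}=\mathcal{A}_N$. There are $C_*$ and $N_0$ such that the following
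holds for all $N\geqslant N_0$ and all deterministic $\yy_d\in L_2(0,T;H)$, with
\[
\eta_N=C_*(N!)^{-1/2}\big(1+\|\yy_d\|_{L_2(\OO_T)}\big).
\]
\begin{enumerate}
\item[(i)] The infimum of $J$ over $\mathcal{A}_N$ is the same on every basis, and
it is attained on some basis.
\item[(ii)] If $\kappa(\yy_d)>\eta_N$, then on every basis $\beta=0$ is the only
optimal control.
\item[(iii)] If $\kappa(\yy_d)<-\eta_N$ and $|\mu(\yy_d)|>\eta_N$, then
$(\mathcal{P})$ has no solution on any basis that satisfies \eqref{filt}.
\end{enumerate}
\end{theorem}

The targets in (iii) form an open subset of $L_2(0,T;H)$. As $N$ grows, these sets
increase to $\{\kappa<0,\ \mu\neq0\}$. By Lemma \ref{nondeg}, this limit is dense
in an open half-space, so the sets are non-empty for large $N$.

We first prove (i). The argument is classical in spirit, see \cite{ENJ}. We give
it because the proof of (iii) compares an optimal control with a control defined
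on a different basis.

\begin{proof}[Proof of Theorem \ref{main}\,(i)]
By Lemma \ref{path}, $J(\beta)=\E j(\beta,W)$ for a continuous function
$j\geqslant0$ on $K_N\times C([0,T])$. By \eqref{moments}, the variables
$j(\beta,W)$ are bounded in $L_2(\Omega)$. Let $J_*$ be the infimum of $J$ over
the controls adapted to the filtration of $W$. It does not depend on the basis.

\textit{Step 1. On every basis, $J\geqslant J_*$.}
Let $r_i=iT/n$. For $\mathbf{s}=(s_0,\dots,s_{n-1})\in[-1,1]^n$, let
$l_{\mathbf{s}}$ be the continuous function that vanishes at $0$ and has slope
$s_i$ on $[r_i,r_{i+1}]$. Then
\[
\beta_{\mathbf{s}}=\max\{-\rho_N,\min\{l_{\mathbf{s}},\rho_N\}\}\in K_N .
\]
Given $\beta\in\mathcal{A}_N$, take $s_0=0$ and, for $i\geqslant1$, let $s_i$ be
the mean slope of $\beta$ on $[r_{i-1},r_i]$. Each $s_i$ is
$\FF_{r_i}$-measurable, so $\beta_{\mathbf{s}}\in\mathcal{A}_N$. Also
$|\beta_{\mathbf{s}}-\beta|\leqslant T/n$, so $J(\beta_{\mathbf{s}})\to J(\beta)$ as
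$n\to\infty$.

Put $\Phi_n(\mathbf{s},w)=j(\beta_{\mathbf{s}},w)$, and define backwards
\[
\Phi_i(s_0,\dots,s_{i-1},w)=\min_{|s|\leqslant1}\
\widetilde{\E}\,\Phi_{i+1}(s_0,\dots,s_{i-1},s,w\oplus\widetilde W).
\]
Here $w$ is a path on $[0,r_i]$, and $w\oplus\widetilde W$ continues it to
$[0,r_{i+1}]$ by a Wiener path $\widetilde W$. By Fatou's lemma and
\cite[Proposition 7.33]{BS}, each $\Phi_i$ is lower semicontinuous and the minimum
has a Borel selector. Since the increments of $W$ after $r_i$ are independent of
$\FF_{r_i}$, we have $\E\Phi_{i+1}\geqslant\E\Phi_i$ along any adapted sequence
$(s_i)$. Equality holds along the sequence given by the selectors, which is adapted
to $W$. Hence $J(\beta_{\mathbf{s}})\geqslant\Phi_0\geqslant J_*$, and so
$J(\beta)\geqslant J_*$.

\textit{Step 2. Attainment.}
Let $J(\beta_n)\to J_*$. The laws of $(\beta_n,W)$ on $K_N\times C([0,T])$ are
tight. Under any limit law, the second coordinate is a Wiener process whose
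increments after time $t$ are independent of both coordinates up to time $t$. The
augmented canonical filtration therefore gives a basis. Since $j$ is continuous
and non-negative, the first coordinate has cost at most $J_*$.
\end{proof}

The next lemma writes the cost as an exact quadratic expression in $(\beta,\uu)$.
Define the symmetric form
\[
Q(\uu,\ww)=\int_0^T\big((\uu,\ww)+\langle B(\uu,\ww)+B(\ww,\uu),\pp\rangle\big)\,dt .
\]
Then $\kappa=\lambda+Q(\bg,\bg)$, and \eqref{p} gives
\begin{equation}\label{Q}
|Q(\uu,\ww)|\leqslant CR\,\|\uu\|_{L_2(0,T;V)}\|\ww\|_{L_2(0,T;V)} .
\end{equation}

\begin{lemma}\label{quad}
For every $\beta\in\mathcal{A}_N$,
\begin{equation}\label{id}
J(\beta)-J(0)=\E\Big(\frac\lambda2\|\beta\|^2+\frac12Q(\uu,\uu)
+\int_0^T\beta\,(L\uu,\pp)\,dt\Big).
\end{equation}
Let $\sigma$ be a bounded predictable process that vanishes after $t_N$, and let
$\ww^0(t)=\int_0^t\sigma(s)S(t-s)\ee\,dW_s$. Then
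\begin{equation}\label{conv}
\big|\lambda\E\|\sigma\|^2+\E Q(\ww^0,\ww^0)-\kappa\,\E\|\sigma\|^2\big|
\leqslant CRt_N^{1/2}\,\E\|\sigma\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The product $(\uu,\pp)$ vanishes at $t=0$ and at $t=T$. It\^o's formula gives
\[
-\E\int_0^T(\uu,\yy_d)\,dt=\E\int_0^T\langle B(\uu,\uu)+\beta L\uu,\pp\rangle\,dt .
\]
The state for $\beta=0$ is $\uu=\mathbf{0}$, so expanding the square in \eqref{J}
yields \eqref{id}.

Put $\bg_s(t)=1_{\{t\geqslant s\}}S(t-s)\ee$. Then
$\ww^0=\int_0^T\sigma(s)\bg_s\,dW_s$ in the Hilbert space $L_2(0,T;V)$. By It\^o's
isometry,
\[
\E Q(\ww^0,\ww^0)=\E\int_0^{t_N}\sigma(s)^2Q(\bg_s,\bg_s)\,ds .
\]
Finally,
$\|\bg_s-\bg\|_{L_2(0,T;V)}\leqslant s^{1/2}\|\ee\|_V+C\|\ee-S(s)\ee\|_2\leqslant Cs^{1/2}$.
Together with \eqref{Q}, this gives \eqref{conv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\,(ii)]
Let $\ww^0$ correspond to $\sigma=\beta$. By Lemma \ref{lin} and \eqref{bil},
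$[\uu-\ww^0]\leqslant C([\uu]^2+\|\beta\|[\uu])$. H\"older's inequality and
\eqref{moments} give
\[
|\E Q(\uu,\uu)-\E Q(\ww^0,\ww^0)|\leqslant CR\,\E\|\beta\|^3
\leqslant CR\varepsilon\,\E\|\beta\|^2 .
\]
By \eqref{close}, $\E\int_0^{t_N}\|\uu\|_V^2\,dt\leqslant Ct_N\E\|\beta\|^2$. Hence the
last term of \eqref{id} is at most $CRt_N^{1/2}\E\|\beta\|^2$ in absolute value.
With \eqref{conv} we obtain
\[
J(\beta)-J(0)\geqslant\tfrac12\big(\kappa-CRt_N^{1/2}\big)\E\|\beta\|^2 .
\]
This proves (ii) as soon as $C_*\geqslant C$.
\end{proof}

We turn to (iii). For $\beta\in\mathcal{A}_N$ and $k\geqslant N$, set
\begin{gather*}
X_k=M(t_{k+1}),\qquad c_k=-\sgn(\mu X_k),\\
U_k=\int_{I_k}(\rho^2-\beta^2)\,dt,\qquad D_k=\int_{I_k}|c_k\rho-\beta|\,dt .
\end{gather*}
Thus $c_k$ is known at the left end of $I_k$. The variable $U_k$ measures the
unused noise intensity, and $D_k$ measures the distance from the control
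$c_k\rho$. The next lemma is the main estimate.

\begin{lemma}\label{key}
If $C_*$ and $N_0$ are large enough, then under the assumptions on $\kappa$ and
$\mu$ in Theorem \ref{main}\,\textup{(iii)}, every optimal control on any basis
satisfies
\begin{equation}\label{keyest}
\E U_k+\E(|X_k|D_k)\leqslant C_Nq_k^{14}t_k^{7/2},\qquad k\geqslant N .
\end{equation}
\end{lemma}

\begin{proof}
Fix $k\geqslant N$ and drop this index from $X$, $c$, $U$ and $D$.

\textit{Step 1. A competitor.}
Take the product of the basis with a space that carries an independent Wiener
process $W'$, and let $\E'$ be the expectation over the second factor. Set
\[
\bar\beta=c\rho\ \text{ on }I_k,\qquad \bar\beta=\beta\ \text{ elsewhere},\qquad
\sigma=(\rho^2-\beta^2)^{1/2}\,1_{I_k} .
\]
Both $\beta$ and $\rho$ vanish at the ends of $I_k$, so $\bar\beta$ is adapted with
paths in $K_N$. Define
\[
d\overline W=\frac{\beta\,dW+\sigma\,dW'}{c\rho}\ \text{ in the interior of }I_k,
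\qquad d\overline W=dW\ \text{ elsewhere}.
\]
By L\'evy's theorem, $\overline W$ is a Wiener process for the product filtration.
Moreover $\bar\beta\,d\overline W=\beta\,dW+\sigma\,dW'$ and $\|\sigma\|^2=U$. Let
$\bar\uu$ be the state for $\bar\beta$ on this new basis. By part (i),
$J(\bar\beta)\geqslant J_*=J(\beta)$.

The difference $\ww=\bar\uu-\uu$ vanishes at $t=0$ and solves
\begin{equation}\label{w}
d\ww+\big(A\ww+B(\uu+\ww,\ww)+B(\ww,\uu)+\bar\beta L\ww\big)\,dt
=\ff\,dt+\sigma\ee\,dW',
\end{equation}
where $\ff=(\beta-\bar\beta)L\uu$. Put $\mm=\E'\ww$. The processes $\beta$,
$\bar\beta$, $\sigma$ and $\uu$ do not depend on $W'$. Subtracting the identities
\eqref{id} for $\bar\beta$ and $\beta$, we obtain
\begin{align}
0\leqslant\E\Big(\frac\lambda2U+\frac12\E'Q(\ww,\ww)&+Q(\uu,\mm)
+\int_0^T\bar\beta\,(L\mm,\pp)\,dt\notag\\
&+\int_{I_k}(\bar\beta-\beta)(L\uu,\pp)\,dt\Big).\label{diff}
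\end{align}

\textit{Step 2. The added noise.}
Let $F=\|\ff\|_{L_1(0,T;H)}$. The variables $U$ and $F$ are
$\FF_{t_k}$-measurable. By \eqref{bil} and \eqref{small},
\begin{equation}\label{UF}
U\leqslant t_k^3\leqslant\varepsilon^2,\qquad
F\leqslant Ct_k^{3/2}[\uu]_{t_k}\leqslant C\varepsilon[\uu].
\end{equation}
In this step we freeze the point of the original probability space, so that
$\uu$, $\bar\beta$, $\sigma$ and $\ff$ are deterministic. We write $\Xi$ for any
quantity of the form $Ce^{C[\uu]^2}$.

The term $B(\uu+\ww,\ww)$ does not contribute to the energy balance of \eqref{w}.
It\^o's formula and Gronwall's inequality give
\[
[\ww]^2\leqslant\Xi\Big(F[\ww]+U+\sup_t\Big|\int_0^t\sigma(\ee,\ww)\,dW'\Big|\Big).
\]
Let $\ww^0(t)=\int_0^t\sigma(s)S(t-s)\ee\,dW'_s$. As in Lemma \ref{mom}, we deduce
\begin{equation}\label{w4}
(\E'[\ww]^4)^{1/4}\leqslant\Xi\,(U^{1/2}+F),\qquad \E'[\ww^0]^2\leqslant CU .
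\end{equation}
Applying $\E'$ to \eqref{w}, we find
\[
\mm'+A\mm+B(\uu,\mm)+B(\mm,\uu)+\bar\beta L\mm=\ff-\E'B(\ww,\ww).
\]
By \eqref{UF} we have $F^2\leqslant\Xi F$. Hence Lemma \ref{lin}, \eqref{bil} and
\eqref{w4} give $[\mm]\leqslant\Xi(U+F)$, and therefore
\begin{equation}\label{mean}
|Q(\uu,\mm)|+\Big|\int_0^T\bar\beta\,(L\mm,\pp)\,dt\Big|
\leqslant R\,\Xi\,(\varepsilon+[\uu])(U+F).
\end{equation}
Next we regard \eqref{w} as a forced Stokes equation for $\ww-\ww^0$. Lemma
\ref{lin} and \eqref{bil} give
$[\ww-\ww^0]\leqslant C(F+(\varepsilon+[\uu])[\ww]+[\ww]^2)$. By \eqref{UF} and
\eqref{w4},
\[
(\E'[\ww-\ww^0]^2)^{1/2}\leqslant\Xi\big(F+(\varepsilon+[\uu])U^{1/2}\big).
\]
Using \eqref{Q}, \eqref{w4} and \eqref{UF} once more, we get
\begin{align}
|\E'Q(\ww,\ww)-\E'Q(\ww^0,\ww^0)|
&\leqslant R\,\Xi\,(U^{1/2}+F)\big(F+(\varepsilon+[\uu])U^{1/2}\big)\notag\\
&\leqslant R\,\Xi\,(\varepsilon+[\uu])(U+F).\label{var}
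\end{align}
We insert \eqref{mean}, \eqref{var} and \eqref{conv}, applied with $W'$, into
\eqref{diff}. This yields
\begin{equation}\label{diff2}
0\leqslant\frac12\big(\kappa+CRt_N^{1/2}\big)\E U
+\E\int_{I_k}(\bar\beta-\beta)(L\uu,\pp)\,dt+CR\,\E\big(Z(U+F)\big).
\end{equation}
Here $Z$ is the variable of Lemma \ref{weight}, with a constant $\Lambda$ that
depends only on $\OO,\nu,\alpha,T,a_0,\ee$. We take $N_0$ so large that this lemma
applies. With $s=t_k$ and \eqref{UF}, it gives
\begin{equation}\label{ZUF}
\E\big(Z(U+F)\big)\leqslant C\varepsilon\,\E(U+F)+Ct_k^{9/2}.
\end{equation}

\textit{Step 3. The transport term.}
Let $\Sigma=\int_{I_k}\rho\,\|\uu-X\ee\|_V\,dt$. We split
$\uu-X\ee=(M-X)\ee+(\uu-M\ee)$. By \eqref{rk}, \eqref{close} and \eqref{scales},
\begin{align}
\E\Sigma&\leqslant C\int_{I_k}\rho(t)\Big(\int_{t_{k+1}}^t\rho^2\,ds\Big)^{1/2}dt
+\delta_k\,\E[\uu-M\ee]_{t_k}\notag\\
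&\leqslant Cq_k^{14}t_k^{7/2}+Ct_k^4\leqslant Cq_k^{14}t_k^{7/2}.\label{Sigma}
\end{align}
Since $|\beta|\leqslant\rho$, on $I_k$ we have $\bar\beta-\beta=c|\bar\beta-\beta|$ and
$|\bar\beta-\beta|\leqslant2\rho$. Also $c\mu X=-|\mu||X|$. It follows that
$F\leqslant C(|X|D+\Sigma)$ and, by \eqref{p},
\[
\int_{I_k}(\bar\beta-\beta)(L\uu,\pp)\,dt\leqslant
-\big(|\mu|-CRt_N^{1/2}\big)|X|D+CR\,\Sigma .
\]
We combine these two bounds with \eqref{diff2}--\eqref{Sigma} and
$\varepsilon\leqslant t_N^{1/2}$. For a constant $C_1$ independent of $N$, $k$ and
$\yy_d$, we obtain
\[
\frac12\big(-\kappa-C_1Rt_N^{1/2}\big)\E U+\big(|\mu|-C_1Rt_N^{1/2}\big)\E(|X|D)
\leqslant CRq_k^{14}t_k^{7/2}.
\]
If $C_*\geqslant C_1+1$, both brackets exceed $Rt_N^{1/2}$, and \eqref{keyest}
follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\,(iii)]
Suppose that $\beta$ is optimal on a basis that satisfies \eqref{filt}.

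\textit{Step 1. The control is close to $c_k\rho$ on $I_k$.}
The variable $\widehat X_k=\int_0^{t_{k+1}}\rho\,\sgn(\beta)\,dW$ is centred
Gaussian, because its quadratic variation is deterministic. Its variance is at
least $\delta_{k+1}^2$. By \eqref{keyest} and Lemma \ref{shape}\,(i),
\[
\E|X_k-\widehat X_k|^2=\E\int_0^{t_{k+1}}(\rho-|\beta|)^2\,dt
\leqslant\sum_{j>k}\E U_j\leqslant C_Nt_k^{1/2}\delta_{k+1}^2 .
\]
Hence
\[
P\big(|X_k|\leqslant q_k^{1/2}\delta_{k+1}\big)
\leqslant2q_k^{1/2}+C_Nq_k^{-1}t_k^{1/2}\leqslant C_Nq_k^{1/2}.
\]
Markov's inequality, \eqref{keyest} and Lemma \ref{shape}\,(i) now give
\begin{align*}
P(D_k\geqslant\theta_k/2)&\leqslant C_Nq_k^{1/2}
+\frac{C_Nq_k\theta_k\delta_k}{q_k^{1/2}\delta_{k+1}\theta_k}
\leqslant C_Nk^{3/2}q_k^{1/2},\\
P(U_k\geqslant\ell_k^3/2)&\leqslant C_Nq_k^{-7}t_k^{1/2}\leqslant C_Nq_k .
\end{align*}
Outside these two events, Lemma \ref{shape}\,(ii) applies, and
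$\ell_k^3\leqslant Cq_k^9\delta_k^2$. On them we use the trivial bound
$4\delta_k^2$. Since $q_k=2^{-k}$, we conclude that
\begin{equation}\label{near}
\E\int_{I_k}|\beta-c_k\rho|^2\,dt\leqslant C_Nk^{3/2}q_k^{1/2}\delta_k^2
\leqslant C_Nk^{-6}\delta_k^2 .
\end{equation}

\textit{Step 2. A recursion for the signs.}
Let $\xi_k=\delta_k^{-1}\int_{I_k}\rho\,dW$ and $\zeta_k=-\sgn(\mu\xi_k)$. The
variable $\xi_k$ is standard normal and independent of $\FF_{t_{k+1}}$. For $k>N$,
\[
X_{k-1}=c_k\delta_k\xi_k+X_k+\int_{I_k}(\beta-c_k\rho)\,dW .
\]
By \eqref{near}, the last integral exceeds $k^{-2}\delta_k$ in absolute value with
probability at most $C_Nk^{-2}$. By independence and \eqref{scales},
\[
P\big(\delta_k|\xi_k|\leqslant|X_k|+k^{-2}\delta_k\big)
\leqslant\delta_k^{-1}\E|X_k|+k^{-2}\leqslant Ck^{-3/2}.
\]
Outside these events, $X_{k-1}$ is non-zero and has the sign of $c_k\xi_k$.
Therefore
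\begin{equation}\label{rec}
P(c_{k-1}\neq c_k\zeta_k)\leqslant C_Nk^{-3/2},\qquad k>N .
\end{equation}

\textit{Step 3. The contradiction.}
We finish with the classical argument for Tsirelson's equation, see \cite{YY}. The
bounds \eqref{rec} are summable, so there is $n\geqslant N$ such that
\begin{equation}\label{prod}
P(c_n\neq c_m\zeta_m\zeta_{m-1}\cdots\zeta_{n+1})\leqslant\tfrac14
\qquad\text{for all }m>n .
\end{equation}
Let $\mathcal{G}_m$ be generated by $\mathcal{G}$ and the increments of $W$ after
time $t_m$. The signs $\zeta_{m-1},\dots,\zeta_{n+1}$ are
$\mathcal{G}_m$-measurable. By \eqref{filt}, the sign $c_m$ depends only on
$\mathcal{G}$ and on $W$ up to time $t_{m+1}$. The sign $\zeta_m$ has mean zero and
depends only on the increments of $W$ in $I_m$, so it is independent of the pair
$(c_m,\mathcal{G}_m)$. Thus the product in \eqref{prod} has conditional mean zero
given $\mathcal{G}_m$, and
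\[
\E\,\big|\E(c_n\,|\,\mathcal{G}_m)\big|\leqslant\tfrac12\qquad\text{for all }m>n .
\]
On the other hand, $W$ is continuous and $W(0)=0$, so the fields $\mathcal{G}_m$
increase to $\mathcal{G}\vee\sigma(W)$. By \eqref{filt}, $c_n$ is measurable for
this field. The martingale convergence theorem gives
$\E|\E(c_n\,|\,\mathcal{G}_m)|\to\E|c_n|=1$, a contradiction.
\end{proof}

\section{Conclusion and discussion}\label{sec5}

Theorem \ref{main} sets a limit on the existence theorem of \cite{CC1}. Its
compactness assumption cannot be replaced by the assumption that $\mathcal{A}$ is
closed, convex and bounded. This remains so for one scalar control, of arbitrarily
small amplitude and duration, that is subject only to the bounds \eqref{box}. Nor
can existence be recovered for a dense set of targets in $L_2(0,T;H)$. For the
targets in (iii), the minimizer on any compact subset of $\mathcal{A}_N$ is beaten
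by another element of $\mathcal{A}_N$.

The failure does not come from rapid oscillation of the control in time, since all
paths lie in the compact set $K_N$ and part (i) gives an ordinary optimal control
on another basis. What is missing on the given basis is the sign $c_n$, and no
independent randomization supplies it. The convective term is essential as well.
Without it, the state is linear in $\beta$, the cost is strictly convex, and an
optimal control exists on every basis.

Some restriction on the class of targets is unavoidable in a statement about an
open set. For a general random target $\yy_d\in L_2(\Omega\times\OO_T)$, the
quantity $2J$ equals, up to a constant, the squared distance between
\[
(\uu,\lambda^{1/2}\beta)\qquad\text{and}\qquad
\big(\Pi\yy_d,\lambda^{-1/2}(\yy_d,\vv)\big)
\]
in $L_2(\Omega\times(0,T);H\times\mathbb{R})$. By Lemma \ref{path}, the points of the
first kind form a closed set. The second point is given by a bounded linear
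surjection of $\yy_d$. Stechkin's theorem \cite{St} says that, in a Hilbert space,
the points with a nearest point in a given non-empty closed set are dense. Hence
$(\mathcal{P})$ is solvable for a dense set of random targets. Theorem \ref{main}
shows that this density does not pass to $L_2(0,T;H)$.

The proof uses three features of the example: the fluid starts from rest, the noise
is proportional to the controlled potential flow, and the zeros of the amplitude
bound accumulate at $t=0$. We make no claim about non-zero initial data, about noise
coefficients that do not vanish on $H$, or about a constant amplitude bound.

\begin{thebibliography}{99}

\bibitem{BY} M. T. Barlow, M. Yor, Semi-martingale inequalities via the
Garsia-Rodemich-Rumsey lemma, and applications to local times,
\emph{J. Funct. Anal.} 49 (1982), 198--229.

\bibitem{BKR} V. E. Bene\v{s}, I. Karatzas, R. W. Rishel, The separation principle
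for a Bayesian adaptive control problem with no strict-sense optimal law, in
\emph{Applied Stochastic Analysis}, Gordon and Breach, 1991, 121--156.

\bibitem{BS} D. P. Bertsekas, S. E. Shreve, \emph{Stochastic Optimal Control: The
Discrete Time Case}, Academic Press, 1978.

\bibitem{CC1} N. Chemetov, F. Cipriano, A boundary control problem for stochastic
2D-Navier-Stokes equations, arXiv preprint, December 2023.

\bibitem{CC2} N. Chemetov, F. Cipriano, Optimal control of Newtonian fluids in a
stochastic environment, arXiv:2409.00479.

\bibitem{CR} A. M. G. Cox, B. A. Robinson, SDEs with no strong solution arising
from a problem of stochastic control, \emph{Electron. J. Probab.} 28 (2023), 1--24.

\bibitem{ENJ} N. El Karoui, D. Huu Nguyen, M. Jeanblanc-Picqu\'e, Compactification
methods in the control of degenerate diffusions: existence of an optimal control,
\emph{Stochastics} 20 (1987), 169--219.

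\bibitem{PNU} N. D. Phuong, E. Nane, S. Ulusoy, Optimal Dirichlet boundary control
for 2D stochastic Navier--Stokes flows, arXiv:2612.25192.

\bibitem{St} S. B. Stechkin, Approximation properties of sets in normed linear
spaces, \emph{Rev. Math. Pures Appl.} 8 (1963), 5--18.

\bibitem{Tem} R. Temam, \emph{Navier-Stokes Equations: Theory and Numerical
Analysis}, AMS Chelsea, 2001.

\bibitem{Ts} B. S. Tsirelson, An example of a stochastic differential equation that
has no strong solution, \emph{Teor. Verojatnost. i Primenen.} 20 (1975), 427--430.

\bibitem{WZ} H. Wang, J. Zhang, Forward backward SDEs in weak formulation,
arXiv:1712.08982.

\bibitem{YY} K. Yano, M. Yor, Around Tsirelson's equation, or: The evolution process
may not explain everything, \emph{Probab. Surv.} 12 (2015), 1--12.

\bibitem{Yor} M. Yor, Tsirel'son's equation in discrete time, \emph{Probab. Theory
Related Fields} 91 (1992), 135--152.

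\end{thebibliography}

\end{document}
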